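\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{tcolorbox}
\usepackage[colorlinks, citecolor=blue, linkcolor=purple]{hyperref}
\tcbset{colback=gray!10, colframe=gray!40, boxrule=0.5pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}

\title{\textbf{Eventually Exact Sampling along Prescribed Marginals\\ from the Score Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic differential equation with prescribed time-dependent marginals needs a drift that solves an intractable Poisson equation. We construct a sampler that evaluates only the score, never solves this equation, and runs for a fixed time per output. Its \emph{entire infinite sequence} of outputs is within relative entropy $\frac12\|v\|^2$ of independent exact samples, where $\|v\|$ is a kernel norm of any velocity field generating the marginals. Under a coupling, all but finitely many outputs are therefore exact and independent. One explicit kernel works for all smooth confining potentials with polynomially bounded derivatives.
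\end{abstract}

\section{Introduction}

Many sampling algorithms move a particle along a path of densities $p(x,t)$ from a simple distribution to a target. Tempered Bayesian computation~\cite{neal,smc}, free energy calculation~\cite{escort} and the guidance of diffusion models~\cite{du,fkc} all take this form. In each case the score $\nabla_x\log p(x,t)$ can be evaluated, while integrals against $p$ cannot.

For a fixed density the score is enough. The recipe of Ma, Chen and Fox~\cite{ma} builds stochastic differential equations (SDEs) that preserve it from the score and two freely chosen matrix fields, a positive-semidefinite $D$ and a skew-symmetric $Q$. Duffield~\cite{duffield} extended the recipe to time-dependent densities. The extension has a third ingredient, a scalar field $\phi$ solving
\begin{equation}\label{eq:poisson}
\partial_t p=-\Delta_x[\phi p].
\end{equation}
This field is the obstacle to using the decomposition as an algorithm, because its value at one point depends on $p$ everywhere. If it is dropped, or replaced by a fixed approximation, every sample carries the same bias. The relative entropy of $n$ samples from $n$ exact ones then grows linearly in $n$.

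We show that the price of not knowing $\phi$ need only be paid once. Taking up the suggestion in~\cite{duffield} to work on an extended space, we couple the particle to a Gaussian memory through a skew-symmetric field, and pass the memory from each particle to the next. The resulting sampler
\begin{itemize}
\item needs only the score and draws from $p(\cdot,0)$, with no weights, rejections, linear solves or training phase,
\item has finite total relative entropy from an infinite sequence of independent exact samples, with no assumption of convexity or mixing,
\item estimates the log normalizing constant from $n$ trajectories with error of order $1/n$.
\end{itemize}
Theorem~\ref{thm:main} gives the relative entropy bound. Theorem~\ref{thm:universal} shows that a single sampler achieves it for every target in a large class. Theorem~\ref{thm:lower} shows that its size cannot be substantially improved by any local rule that moves at the same speed.

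\section{Sampling from the Score Alone}

Let $p(x,t)=e^{-U(x,t)}/Z(t)$ on $\R^d\times[0,T]$. Write $p_t=p(\cdot,t)$, and let $\pi=p_T$ be the target. The Stein operator acts on vector fields by
\[
\A g=g\cdot\nabla_x\log p+\nabla_x\cdot g=p^{-1}\nabla_x\cdot[pg].
\]
Call a $C^1$ vector field $v$ \emph{admissible} if $\partial_tp+\nabla_x\cdot[pv]=0$, that is, if $\A v=-\partial_t\log p$. The noiseless drifts $p^{-1}(\nabla_x[\phi p]+\nabla_x\cdot[Qp])$ of~\cite{duffield} are admissible. The sampler is not told any admissible field.

Fix a finite or countable family of vector fields $e_k(x,t)$, which we call \emph{features}, and put
\[
V_y=\sum_k y_ke_k,\qquad \HH=\{V_\theta:\theta\in\ell^2\},\qquad \|g\|=\min\{|\theta|:V_\theta=g\}.
\]
Thus $\HH$ is the reproducing kernel Hilbert space of $\sum_ke_k(x,t)e_k(x',t')^\top$. For any $N\ge1$ and any $D$ and $Q$, let particles $x_1,\dots,x_N$ and a memory $y=(y_k)$ evolve by
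\begin{subequations}\label{eq:system}
\begin{align}
dx_i&=V_y(x_i,t)\,dt+\big([D+Q]\nabla_x\log p+\nabla_x\cdot[D+Q]\big)(x_i,t)\,dt+\sqrt{2D(x_i,t)}\,dw_i,\label{eq:x}\\
dy_k&=\sum_{i=1}^N\A e_k(x_i,t)\,dt.\label{eq:y}
\end{align}
\end{subequations}
Here the $w_i$ are independent Brownian motions. The choice $N=1$, $D=Q=0$ is allowed, and gives an ODE.

\paragraph{The sampler.} Draw the $y_k$ once, as independent standard Gaussians. In each \emph{round}, draw $N$ fresh independent particles from $p_0$, solve~\eqref{eq:system} on $[0,T]$ with fresh noise, and output the final positions. The final memory of one round is the initial memory of the next. Let $X_1,X_2,\dots$ list all outputs in order, and let $y^{(m)}$ be the memory after $m$ rounds.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Under the regularity assumptions~\eqref{eq:assumptions}, suppose that $\HH$ contains an admissible field $v$. Then the sampler almost surely never explodes, and the following hold.
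\begin{enumerate}
\item[(i)] The whole output sequence satisfies
\begin{equation}\label{eq:main}
\KL\big(\Law(X_1,X_2,\dots)\,\big\|\,\pi^{\otimes\infty}\big)\le\tfrac12\|v\|^2 .
\end{equation}
\item[(ii)] The outputs can be coupled to independent samples $X_1',X_2',\dots$ from $\pi$ so that, almost surely, $X_n=X_n'$ for all but finitely many $n$.
\item[(iii)] In every round and at every $t\in[0,T]$,
\[
\KL\big(\Law(x_1(t),\dots,x_N(t))\,\big\|\,p_t^{\otimes N}\big)\le\tfrac12\|v\|^2 .
\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{proof}[Proof: An exact solution]
Write $v=V_\theta$ with $|\theta|=\|v\|$, and let $\gamma_\theta=\bigotimes_k\mathcal N(\theta_k,1)$. Although~\eqref{eq:system} does not contain $\theta$, we claim that it transports
\begin{equation}\label{eq:exact}
p_0^{\otimes N}\otimes\gamma_\theta\quad\text{to}\quad p_t^{\otimes N}\otimes\gamma_\theta\qquad\text{for all }t\in[0,T].
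\end{equation}
With finitely many features, the claimed density is $\rho\propto e^{-|y-\theta|^2/2}\prod_ip(x_i,t)$. The terms containing $D$ and $Q$ drop out of its Fokker--Planck equation, since
\[
-\nabla_x\cdot\nabla_x\cdot[(D+Q)p]+\nabla_x\cdot\nabla_x\cdot[Dp]=0 .
\]
The remaining terms are
\begin{align}
&\partial_t\rho+\sum_i\nabla_{x_i}\cdot[V_y(x_i,t)\rho]+\sum_{i,k}\A e_k(x_i,t)\,\partial_{y_k}\rho\nonumber\\
&\qquad=\rho\sum_i\big[\partial_t\log p+\A V_y-\A V_{y-\theta}\big](x_i,t)
=\rho\sum_i\big[\partial_t\log p+\A v\big](x_i,t)=0.\label{eq:fp}
\end{align}
Lemma~\ref{lem:exact} in Appendix~\ref{app:main} deduces non-explosion and~\eqref{eq:exact} from this identity, for finitely or infinitely many features.
\end{proof}

\begin{proof}[Proof: Parts (i) and (iii)]
Let $\PP$ be the law of all the random inputs, and define
\[
d\tP=\exp\big(\langle\theta,y^{(0)}\rangle-\tfrac12|\theta|^2\big)\,d\PP .
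\]
By the Cameron--Martin formula, $y^{(0)}\sim\gamma_\theta$ under $\tP$, and the other inputs keep their laws and their independence. The two measures are equivalent, and
\begin{equation}\label{eq:tilt}
\KL(\PP\|\tP)=\tfrac12|\theta|^2,\qquad \tE\big[(d\PP/d\tP)^2\big]=e^{|\theta|^2}.
\end{equation}
We show by induction that, under $\tP$,
\begin{equation}\label{eq:induction}
(X_1,\dots,X_{mN},y^{(m)})\sim\pi^{\otimes mN}\otimes\gamma_\theta .
\end{equation}
This holds for $m=0$. Suppose it holds for $m$. Round $m+1$ is a function of $y^{(m)}$ and fresh inputs, so it is independent of $X_1,\dots,X_{mN}$. By~\eqref{eq:exact} it does not explode, and its state at time $t$ has law $p_t^{\otimes N}\otimes\gamma_\theta$. Taking $t=T$ gives~\eqref{eq:induction} for $m+1$.

So under $\tP$ the outputs have law exactly $\pi^{\otimes\infty}$, and the particles of each round have law exactly $p_t^{\otimes N}$ at time $t$. Non-explosion transfers to $\PP$ by equivalence. Parts (i) and (iii) follow from~\eqref{eq:tilt} and the data processing inequality.
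\end{proof}

\begin{proof}[Proof: Part (ii)]
By (i) the outputs have a density $f$ with respect to $\pi^{\otimes\infty}$. The density of the tail $(X_n,X_{n+1},\dots)$ is the conditional expectation of $f$ given that tail, under $\pi^{\otimes\infty}$. By reverse martingale convergence and Kolmogorov's zero-one law, it tends to $1$ in $L^1$. Hence the total variation distance between the law of the tail and $\pi^{\otimes\infty}$ tends to zero.

Goldstein's theorem~\cite{goldstein} couples any two random sequences in a Polish space so that, for every $n$, the probability of a disagreement at some index $\ge n$ equals the total variation distance between their tails from $n$. This coupling has the required property.
\end{proof}

An example shows the mechanism. Take $p_t=\mathcal N(t\theta,I)$, $N=1$ and $D=Q=0$, and use the coordinate vectors $\iota_1,\dots,\iota_d$ as features. Then~\eqref{eq:system} is Hamiltonian dynamics in a moving well, and the sampler simply keeps its momentum when the position is redrawn. Each round rotates $(x-t\theta,y-\theta)$ by the angle $T$. The outputs are independent Gaussians with identity covariance, and $X_n$ has bias $-\theta\sin T\cos^{n-1}T$. If $\sin T\ne0$ the squared biases sum to $|\theta|^2$, so~\eqref{eq:main} is an equality.

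It matters that $v$ may be \emph{any} admissible field. In this example with $d\ge3$ and $\theta\neq0$, the decaying solution $\phi p$ of~\eqref{eq:poisson} is a dipole potential, so the drift $p^{-1}\nabla_x[\phi p]$ grows faster than any exponential. The bound instead uses the constant field $v=\theta$. The freedom in the decomposition is optimized over in the analysis, at no cost to the sampler. The same freedom lets us remove the hypothesis on $\HH$.

\begin{tcolorbox}
\begin{theorem}\label{thm:universal}
There is an explicit family of features, depending only on $d$ and $T$ and satisfying~\eqref{eq:ass_e}, whose space $\HH$ contains an admissible field for every $p$ satisfying~\eqref{eq:ass_U}. With these features, Theorem~\ref{thm:main} applies to all such $p$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Appendix~\ref{app:universal} constructs an admissible field of polynomial growth by integrating along rays, and expands it in weighted Hermite functions.
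\end{proof}

Multiplying the features by $\lambda$ divides the bound~\eqref{eq:main} by $\lambda^2$, but makes the particles move faster. A lower bound must therefore fix the speed. Take $T=1$. A \emph{local rule} produces a continuous path $x(t)$ from $p$ and a random seed, subject to the following condition. If $p_0=p_0'$, the same seed gives the same starting point for $p$ and $p'$. If in addition the two scores agree near the graph of the path produced for $p$, it gives the same path. The rule has \emph{range} $L$ if each coordinate satisfies
\[
\PP\Big(\sup_{t\le1}|x^j(t)-x^j(0)|>r\Big)\le2e^{-r^2/L^2}\qquad\text{for all }r>0 .
\]

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
Let $0<a\le\lambda$, and take the features $\lambda\iota_1,\dots,\lambda\iota_d$ with $N=1$, $D=Q=0$. There is a family of $2^d$ paths $p$ satisfying~\eqref{eq:ass_U}, each with an admissible $v$ of norm $\|v\|^2=da^2/\lambda^2$, on which the first round of the sampler is a local rule of range $4\lambda$. Every local rule with range $4\lambda$ on this family satisfies, for some member,
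\[
\KL\big(\Law(x(1))\,\|\,\pi\big)\ge\frac{\|v\|^2}{6400\log(160\lambda/a)} .
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
See Appendix~\ref{app:lower}. A particle in the middle of a moving plateau cannot tell which way the plateau is moving.
\end{proof}

On this family, up to a constant and the logarithm, our sampler pays for all of its outputs what any equally fast local rule must pay for its first.

\section{Related Work}

The closest idea comes from adaptive thermostats~\cite{jones,ding}. There an unknown level of noise in the force leaves the target unchanged, and only shifts the mean of a Gaussian thermostat variable. Identity~\eqref{eq:fp} applies that mechanism to a different unknown, namely the whole velocity field that moves the marginals. The induction~\eqref{eq:induction} is of the kind familiar from Burke's theorem on the output of a queue~\cite{burke}.

For time-independent $p$, the structure of~\eqref{eq:system} is also known. It is the recipe of~\cite{ma} for $p^{\otimes N}\otimes\gamma_0$, with skew-symmetric blocks $\mp e_k(x_i)$ between $x_i$ and $y_k$. Nos\'e--Hoover and configurational thermostats~\cite{hoover,braga} have this structure. So do self-repelling diffusions, whose Gaussian invariant measures were found in~\cite{ttv,bg}. Repulsion through the Stein operator or the score is used in~\cite{svgd,ye,hu}, and self-avoidance is used to accelerate averages in~\cite{tsaw}. The joint relative entropy of a Stein particle system is the main tool of~\cite{bbg}. All of these works concern a fixed target.

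For a moving target, the usual approach is to approximate an admissible field and, if necessary, correct by importance weights~\cite{escort}. The approximation may use Gibbs flows~\cite{heng} or optimization over a parametric family~\cite{vargas,nets,chmc}. Nearest to our setting are Stein transport~\cite{nusken} and the kernel Fisher--Rao flow~\cite{maurais}, which fit a velocity in a reproducing kernel space by solving a linear system at each step. Our sampler fits nothing. Its memory keeps fluctuating at unit scale, and by~\eqref{eq:exact} these fluctuations cause no error.

Guo, Tao and Chen~\cite{guo1,guo2} analyse annealed Langevin dynamics, which drops $\phi$. They show that time of order $\mathsf A/\varepsilon^2$ suffices for one sample of accuracy $\varepsilon$, or for the normalizing constant to relative error $\varepsilon$. Here $\mathsf A$ is the Wasserstein action of the path. The action can be much smaller than $\|v\|^2$, but that time is spent again on every sample and grows with the accuracy. Rejection sampling is exact, but needs a global bound on a density ratio and pays for it on every draw. We know of no earlier annealing dynamics with a fixed running time per sample and a bound like~\eqref{eq:main}, uniform in the number of samples.

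\section{Some Corollaries}

Unless stated otherwise, we keep the hypotheses and notation of Theorem~\ref{thm:main}.

\subsection{A Mistake Bound and Interacting Particles}

Relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint blocks. Combining this with Pinsker's inequality in (i), and with exchangeability in (iii), gives the following.

\begin{corollary}\label{cor:blocks}
Divide the output indices into disjoint blocks of any fixed sizes. For at most $\|v\|^2/(4\varepsilon^2)$ of the blocks is the joint law further than $\varepsilon$ in total variation from that of independent exact samples. Moreover, in every round,
\[
\sup_{t\le T}\KL\big(\Law(x_1(t))\,\|\,p_t\big)\le\frac{\|v\|^2}{2N}.
\]
\end{corollary}

Thus one round with many particles follows the whole prescribed path. The bound contains no Gr\"onwall factor, and depends on the dimension only through $\|v\|$.

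\subsection{Normalizing Constants}

Let $x_1(\cdot),\dots,x_n(\cdot)$ now denote all $n=mN$ trajectories of the first $m$ rounds. Consider the unweighted thermodynamic integration estimate
\[
\widehat F_n=-\frac1n\sum_{i=1}^n\int_0^T\partial_tU(x_i(t),t)\,dt
\qquad\text{of}\qquad F=\log\frac{Z(T)}{Z(0)}.
\]

\begin{corollary}\label{cor:Z}
For each such $n$, with probability at least $1-\delta$,
\[
|\widehat F_n-F|\le\frac{4\|v\|}{n}\sqrt{\tfrac12\|v\|^2+\log(2/\delta)} .
\]
\end{corollary}

\begin{proof}
Admissibility reads $\A v=\partial_tU+(\log Z)'$. Pairing~\eqref{eq:y} with $\theta$ and summing over rounds gives
\begin{equation}\label{eq:telescope}
n(F-\widehat F_n)=\langle\theta,y^{(m)}-\theta\rangle-\langle\theta,y^{(0)}-\theta\rangle .
\end{equation}
Under $\tP$, each term on the right is $\mathcal N(0,|\theta|^2)$. Two applications of Cauchy--Schwarz, with~\eqref{eq:tilt}, give $\E e^{sn(F-\widehat F_n)}\le\exp(\frac12|\theta|^2+4s^2|\theta|^2)$ for all real $s$. Chernoff's bound finishes the proof.
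\end{proof}

Accuracy $\varepsilon$ therefore takes total simulated time of order $1/\varepsilon$, where averaging independent trajectories gives the usual $1/\varepsilon^2$.

\subsection{Pretrained Drifts and Approximate Features}

Lemma~\ref{lem:exact} allows a known extra drift $b$ in~\eqref{eq:x}, for example a trained approximation of an admissible field. Theorem~\ref{thm:main} then holds with $\|v-b\|$ in place of $\|v\|$, so only the training error is charged. The lemma also covers features that merely approximate an admissible field.

\begin{corollary}
Assume~\eqref{eq:assumptions}, $N=1$ and $D\succeq\kappa I$ for some $\kappa>0$. For any admissible $v$, not necessarily in $\HH$, and any $g\in\HH$ with $v-g$ bounded,
\[
\KL\big(\Law(X_1,\dots,X_n)\,\|\,\pi^{\otimes n}\big)\le\frac12\|g\|^2+\frac n{4\kappa}\int_0^T\sup_x|v-g|^2\,dt .
\]
\end{corollary}

\begin{proof}
Write $g=V_\theta$ with $|\theta|=\|g\|$. Start the memory from $\gamma_\theta$ and add the drift $b=v-g$. By Lemma~\ref{lem:exact} and the induction~\eqref{eq:induction}, this system has exact independent outputs. Our sampler is obtained from it by changing the initial memory law to $\gamma_0$ and removing $b$ by Girsanov's theorem. The first change costs relative entropy $\frac12|\theta|^2$. The second costs $\frac14\E\int_0^Tb^\top D^{-1}b\,dt$ per round.
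\end{proof}

\subsection{Guided Denoising Models}

Let $p^{(j)}_t=\mu_j*\mathcal N(0,\sigma(t)^2I)$ for $j=1,2$, where the $\mu_j$ have compact support and $\sigma$ is smooth and positive. Guidance and model composition aim at
\[
\pi\propto\big(p_T^{(1)}\big)^{\alpha}\big(p_T^{(2)}\big)^{\beta},\qquad\alpha+\beta>0 .
\]
Putting the combined score into the usual reverse SDE does not in general sample $\pi$, because the product does not solve the heat equation. Existing corrections use additional Markov chain steps or weighted particles~\cite{du,fkc}.

Take instead
\[
U(x,t)=\Big(1-\frac tT\Big)\frac{|x|^2}{2}-\frac tT\big[\alpha\log p^{(1)}_t(x)+\beta\log p_t^{(2)}(x)\big].
\]
Each derivative of $\log p^{(j)}$ is a polynomial in posterior expectations of polynomially bounded functions, and $\nabla_x\log p^{(j)}+x/\sigma^2$ is bounded. Hence~\eqref{eq:ass_U} holds. By Theorem~\ref{thm:universal}, standard Gaussian inputs and evaluations of the two scores produce eventually exact independent samples from $\pi$.

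\subsection{Discrete Time}\label{sec:discrete}

Eventual exactness survives discretization. Take $N=1$, $D=Q=0$, and split~\eqref{eq:system} into two maps. The \emph{drift} $\Phi_h$ advances $\dot x=V_y(x,t)$, $\dot t=1$ for time $h$ with $y$ frozen. It does not involve $p$, and we treat it as solved exactly. The \emph{kick} $\Psi_h$ adds $h\A e_k(x,t)$ to each $y_k$, which takes one score evaluation.

For even $q$, Suzuki's composition~\cite{suzuki} is defined by
\[
S^{(2)}_h=\Phi_{h/2}\Psi_h\Phi_{h/2},\qquad
S^{(q+2)}_h=\big(S^{(q)}_{c_qh}\big)^2\,S^{(q)}_{(1-4c_q)h}\,\big(S^{(q)}_{c_qh}\big)^2,\qquad c_q=\frac1{4-4^{1/(q+1)}} .
\]
The method $S^{(q)}$ has order $q$~\cite[Section II.4]{hlw}. Since $0<c_q<\frac12$, its substeps stay within the time interval of the step. In round $m$, take $K_m=\lceil Km^{2/q}\rceil$ equal steps of $S^{(q)}$, and use only the first $K_m$ features in both maps. In $\widehat F_n$, replace the integral by the sum over kicks, weighted by their signed lengths.

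\begin{corollary}\label{cor:discrete}
Fix an even $q$ and $\delta>0$, and let $p$ satisfy~\eqref{eq:ass_U}. Use either the features~\eqref{eq:features} with $r=d+2q+6$, or finitely many tempered features whose span contains an admissible field. For all sufficiently large $K$:
\begin{enumerate}
\item[(i)] the first $n$ outputs take $O(n^{1+2/q})$ score evaluations and $O(n^{2/q})$ memory coordinates;
\item[(ii)] under a coupling, with probability at least $1-\delta$, all but finitely many outputs coincide with independent samples from $\pi$;
\item[(iii)] for each $n$, with probability at least $1-\delta$, $|\widehat F_n-F|\le C/n$, where $C$ does not depend on $n$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:discrete}. Unlike the constant in~\eqref{eq:main}, the required $K$ and the constant $C$ also depend on derivative and moment bounds for $p$ and the features.

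\section{Discussion}

The decomposition of~\cite{duffield} separates the dynamics into a part that can be chosen and a part that must be solved for. We have shown that, on an extended space, the first part can do the work of the second. An unknown admissible velocity becomes an unknown shift of a Gaussian initial condition. Such a shift costs a fixed amount of relative entropy, however many samples follow.

The result does not make hard targets easy. The norm $\|v\|$ can be exponentially large in a barrier height and, for the features of Theorem~\ref{thm:universal}, in the dimension. The difficulty is moved into a single burn-in, which well-chosen features can shorten. The last disagreement in Theorem~\ref{thm:main}(ii) is not observable, and we give no rate for it. The quantitative statement is Corollary~\ref{cor:blocks}.

Three questions seem natural. First, the bound is the same for all $D$ and $Q$, so these fields remain free to accelerate the relaxation of the memory. Which choice is best? Second, identity~\eqref{eq:fp} uses linearity in $y$, and we do not know an analogue for nonlinear families such as neural networks. Third, particles that share features share the cost. The sites of a translation-invariant lattice model could share features in the same way, and one can ask when $\|v\|$ is then bounded uniformly in the volume.

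\appendix

\section{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean or $\ell^2$ norm, and $\KL(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$. The divergence of a matrix field is taken along its rows.
\item For $\theta\in\ell^2$ we write $\langle\theta,y\rangle=\sum_k\theta_ky_k$. The series converges almost surely under $\gamma_0$ and under $\gamma_\theta$.
\item A function on $\R^d\times[0,T]$ is \emph{tempered} if it is smooth, and it and each of its derivatives in $(x,t)$ are bounded by polynomials in $|x|$, uniformly in $t$.
\item $\omega(x)=\exp\big((1+|x|^2)^{1/4}\big)$. This weight dominates every polynomial. Each derivative of $\omega^{\pm1}$ is bounded by a multiple of $\omega^{\pm1}$, and $\omega$ varies by a bounded factor on unit balls.
\item $C$ denotes finite constants that may change from line to line. They never depend on the round, the step size or a truncation level.
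\end{itemize}

\section{Assumptions}

We assume that, for some $c>0$ and $R_0\ge1$,
\begin{subequations}\label{eq:assumptions}
\begin{gather}
U\text{ is tempered, and }x\cdot\nabla_xU(x,t)\ge c|x|\text{ whenever }|x|\ge R_0,\label{eq:ass_U}\\
Q=-Q^\top\text{ and }\sqrt{2D}\text{ are tempered},\label{eq:ass_D}\\
\text{the }e_k\text{ are smooth and nonzero, and }\sum_ka_k<\infty,\text{ where }a_k=\max_{|\alpha|\le2}\sup_{x,t}\frac{|\partial^\alpha_{x,t}e_k|}{\omega}.\label{eq:ass_e}
\end{gather}
\end{subequations}
Condition~\eqref{eq:ass_U} allows any smooth behaviour on a bounded set, so the target may have many modes. Every finite family of nonzero tempered features satisfies~\eqref{eq:ass_e}.

By~\eqref{eq:ass_U} we have $p(x,t)\le Ce^{-c|x|}$. Hence $Z$ is smooth, and all moments of $\omega$ under $p_t$ are bounded uniformly in $t$. Put $\|y\|_*=\sum_ka_k|y_k|$. By Minkowski's inequality, this norm has moments of all orders under $\gamma_\theta$ for $\theta\in\ell^2$. We also have
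\begin{equation}\label{eq:bounds}
|V_y|+|\nabla_xV_y|\le C\omega\|y\|_*,\qquad|\A e_k|+|\nabla_x\A e_k|\le Ca_k\omega^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main} (The Exact Solution)}\label{app:main}

It remains to justify~\eqref{eq:exact}, which is the case $b=0$ of the following lemma.

\begin{tcolorbox}
\begin{lemma}\label{lem:exact}
Assume~\eqref{eq:assumptions}. Let $\theta\in\ell^2$, and let $b$ be a $C^1$ vector field with $|b|\le C\omega$ such that $b+V_\theta$ is admissible. Add $b(x_i,t)\,dt$ to~\eqref{eq:x}, and start from $p_0^{\otimes N}\otimes\gamma_\theta$. Then~\eqref{eq:system} has a unique strong solution on $[0,T]$, and its law at time $t$ is $p_t^{\otimes N}\otimes\gamma_\theta$.
\end{lemma}
\end{tcolorbox}

\begin{proof}[Proof: Local solutions]
Write $x=(x_1,\dots,x_N)$. Given $y(0)$ with $\|y(0)\|_*<\infty$, the pair $(x,y-y(0))$ solves an SDE in the Hilbert space $\R^{dN}\times\ell^2$. By~\eqref{eq:bounds}, its coefficients are Lipschitz on bounded sets, uniformly in $t$. So there is a unique strong solution up to an explosion time. Again by~\eqref{eq:bounds}, $y-y(0)$ stays bounded as long as $x$ does.
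\end{proof}

\begin{proof}[Proof: Finitely many features]
The extra drift adds $\A b$ inside the brackets in~\eqref{eq:fp}. Since $b+V_\theta$ is admissible, $p_t^{\otimes N}\otimes\gamma_\theta$ still solves the Fokker--Planck equation.

We use the superposition principle~\cite[Theorem 2.5]{trevisan}. It states that a weakly continuous curve of probability measures solving a Fokker--Planck equation on Euclidean space is the marginal curve of a solution of the associated martingale problem, provided that the drift and the diffusion matrix are integrable against the curve over $[0,T]$. Here integrability follows from~\eqref{eq:bounds} and the moment bounds.

We obtain a weak solution on all of $[0,T]$ with the claimed marginals. By local pathwise uniqueness, it has the same law as the maximal strong solution. That solution therefore does not explode, and has the claimed marginals.
\end{proof}

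\begin{proof}[Proof: Infinitely many features]
Define $(x^M,y^M)$ using the same noise, the same $x(0)$ and the same $y_k(0)$ for $k\le M$, but with $y^M_k\equiv\theta_k$ for $k>M$. This is a system with $M$ features and extra drift $b+\sum_{k>M}\theta_ke_k$, so the previous step gives its marginals. These marginals, \eqref{eq:bounds} and the Burkholder--Davis--Gundy inequality yield
\begin{equation}\label{eq:tight}
\sup_M\E\sup_{t\le T}|x^M(t)|\le C .
\end{equation}
Fix $R>1$ and $R'>0$. Let $\zeta$ be the first time at which $|x|\ge R$ or $|x^M|\ge R$, capped at $T$. On the event $B=\{\|y(0)\|_*\le R'\}$, both memories are bounded in $\|\cdot\|_*$ up to $\zeta$, uniformly in $M$. The local Lipschitz bounds, Burkholder--Davis--Gundy and Gr\"onwall's lemma then give
\[
\E\Big[1_B\sup_{t\le\zeta}\big(|x-x^M|+\|y-y^M\|_*\big)^2\Big]\le C_{R,R'}\,\E\Big(\sum_{k>M}a_k\big(|y_k(0)-\theta_k|+a_k\big)\Big)^2\longrightarrow0 .
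\]
Since $R'$ is arbitrary, the supremum tends to zero in probability.

If $|x|$ reaches $R$ by time $T$, then either this supremum exceeds $1$ or $|x^M(\zeta)|\ge R-1$. By~\eqref{eq:tight}, the probability that $|x|$ reaches $R$ is therefore at most $C/(R-1)$. Letting $R\to\infty$ excludes explosion, and shows that $(x^M(t),y^M(t))\to(x(t),y(t))$ in probability. The joint law of $x^M(t)$ and any fixed finite set of memory coordinates passes to the limit. This identifies the law of $(x(t),y(t))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\subsection{A Tempered Admissible Field}

\begin{lemma}\label{lem:tempered}
Every $p$ satisfying~\eqref{eq:ass_U} has a tempered admissible field.
\end{lemma}

\begin{proof}
The function $f=-\partial_t\log p=\partial_tU+(\log Z)'$ is tempered, and $\int fp\,dx=0$ for each $t$. For $|x|>R_0$ define
\[
g(x,t)=-x\int_1^\infty s^{d-1}f(sx,t)\,e^{U(x,t)-U(sx,t)}\,ds .
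\]
By~\eqref{eq:ass_U}, $U(sx,t)-U(x,t)\ge c(s-1)|x|\ge c(s-1)$. Every derivative of the integrand is therefore bounded by $e^{-c(s-1)}$ times a polynomial in $s$ and $|x|$. So $g$ is smooth, with polynomially bounded derivatives. Furthermore
\[
\nabla_x\cdot[pg](x,t)=-\int_1^\infty\frac{d}{ds}\big[s^d(fp)(sx,t)\big]\,ds=(fp)(x,t).
\]
Let $\chi$ be smooth, equal to $0$ for $|x|\le R_0+1$ and to $1$ for $|x|\ge R_0+2$. The remainder $fp-\nabla_x\cdot[p\chi g]$ is smooth and supported in a fixed ball. Its integral in $x$ vanishes, because $p\chi g$ decays exponentially.

By the Poincar\'e lemma with compact supports, the remainder equals $\nabla_x\cdot J$ for a smooth field $J$ supported in a fixed cube. The standard construction of $J$ integrates one coordinate at a time, so it preserves smoothness in $t$. Then $v=\chi g+J/p$ is tempered and $\A v=f$.
\end{proof}

\subsection{The Features}

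Let $h_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite functions on $\R^d$. Let $\tau_l(t)=\cos(l\arccos(2t/T-1))$, $l\in\mathbb N_0$, be the Chebyshev polynomials on $[0,T]$. Take
\begin{equation}\label{eq:features}
e_{\nu,l,j}(x,t)=(1+|\nu|+l)^{-r}\,\omega(x)\,h_\nu(x)\,\tau_l(t)\,\iota_j,\qquad j=1,\dots,d,
\end{equation}
listed in order of increasing $|\nu|+l$. For Theorem~\ref{thm:universal} we use $r=d+6$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The one-dimensional Hermite functions are bounded by $1$, and satisfy $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$. Together with Markov's inequality for polynomials, this bounds the derivatives of $h_\nu\tau_l$ of order at most $s$ by $C(1+|\nu|+l)^{2s}$. Hence~\eqref{eq:ass_e} holds with derivatives up to order $s$ whenever $r>d+1+2s$. In particular it holds as stated for $r=d+6$.

Let $v$ be the field from Lemma~\ref{lem:tempered}, and substitute $t=T(1+\cos\vartheta)/2$ in $v/\omega$. The result is smooth, even and periodic in $\vartheta$, and all its derivatives decay faster than any power of $|x|$. It therefore lies in the domain of every power of the operator $-\Delta_x+|x|^2-\partial_\vartheta^2$. So its coefficients in the eigenfunctions $h_\nu(x)\cos(l\vartheta)$ decay faster than any power of $1+|\nu|+l$. Multiplying them by $(1+|\nu|+l)^r$ gives $v=V_\theta$, where $\theta_k$ still decays faster than any power of $k$. In particular $v\in\HH$.
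\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $L=4\lambda$ and $R=L\sqrt{2\log(40L/a)}$. Then $R\ge a$, and the inequality $ue^{-u^2}\le e^{-u^2/2}$ at $u=R/L$ gives
\begin{equation}\label{eq:R}
4e^{-R^2/L^2}\le\frac a{10R}.
\end{equation}
Let $\psi$ be a smooth positive density on $\R$ that equals $1/(10R)$ on $[-4R,4R]$ and is a multiple of $e^{-x^2/2}$ outside a compact set. The family is
\[
p^s(x,t)=\prod_{j=1}^d\psi(x^j-s_jat),\qquad s\in\{-1,1\}^d .
\]
Its members satisfy~\eqref{eq:ass_U} and share their initial density. The constant field $v=as$ is admissible for $p^s$, and has coefficients $\theta_j=s_ja/\lambda$.

\begin{proof}[Proof: Range of the sampler]
The sampler is a local rule by uniqueness for ODEs. Each pair $(x^j,y_j)$ is itself a one-dimensional instance of~\eqref{eq:system}, with $|\theta_j|\le1$. Its displacement is at most $\lambda Y$, where $Y=\int_0^1|y_j(t)|\,dt$. Under the tilted measure of this one-dimensional system, $y_j(t)\sim\mathcal N(\theta_j,1)$ for every $t$. Jensen's inequality gives $\tE e^{Y^2/8}\le(2/\sqrt3)e^{1/6}$. By~\eqref{eq:tilt} and Cauchy--Schwarz,
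\[
\E e^{Y^2/16}\le\big((2/\sqrt3)e^{7/6}\big)^{1/2}<2 .
\]
Markov's inequality gives range $4\lambda$.
\end{proof}

\begin{proof}[Proof: The lower bound]
Fix a local rule of range $L$. Let $\varepsilon_j(s)$ be the absolute difference between $\PP(x^j(1)>0)$, when the rule is run on $p^s$, and the correct value of this probability under $p^s_1$.

Let $s$ and $s'$ differ only in coordinate $j$, and run the rule on both with the same seed. By~\eqref{eq:R}, outside an event of probability at most $a/(10R)$, coordinate $j$ moves by at most $R$ in both runs. Suppose this is so. If $|x^j(0)|>R$, both runs keep the sign of $x^j(0)$. Otherwise the path stays in $\{|x^j|\le2R\}$. The two scores agree on $\{|x^j|<3R\}$, so the two paths coincide. In either case the runs agree on whether $x^j(1)>0$.

The two probabilities produced by the rule thus differ by at most $a/(10R)$. The two correct probabilities differ by $\int_{-a}^a\psi=a/(5R)$. Hence $\varepsilon_j(s)+\varepsilon_j(s')\ge a/(10R)$, and the average of $\varepsilon_j(s)^2$ over $s$ is at least $a^2/(400R^2)$.

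Since $p^s_1$ is a product measure, superadditivity and Pinsker's inequality bound the relative entropy below by $2\sum_j\varepsilon_j(s)^2$. Its average over $s$ is therefore at least
\[
\frac{da^2}{200R^2}=\frac{da^2/\lambda^2}{6400\log(160\lambda/a)} .\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:discrete}}\label{app:discrete}

Part (i) follows by summing $K_m$, since a step contains $5^{q/2-1}$ kicks. For the rest, redefine $a_k$ and $\|\cdot\|_*$ using derivatives up to order $q+2$. For both choices of features, Appendix~\ref{app:universal} or finiteness gives $\sum_ka_k<\infty$ and an admissible $v=V_\theta$ with
\[
\sum_{k>M}a_k|\theta_k|\le CM^{-q}.
\]
Put $\rho_t=p_t\otimes\gamma_\theta$ and $\Lambda(x,y)=\omega(x)+\|y\|_*$. All moments of $\Lambda$ under $\rho_t$ are bounded uniformly in $t$.

\begin{proof}[Proof: One step]
Consider a step $S=S^{(q)}_h$ from time $t$, with $M$ features and $h=T/M$. Write
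\[
W=\sum_{k\le M}(y_k-\theta_k)\A e_k,\qquad W'=\sum_{k>M}\theta_k\A e_k,
\]
so that $|W'|\le C\omega^2h^q$. We track the change of density through the substeps.

During a drift, Liouville's formula shows that the sum of $\log p(x,t)$ and the log Jacobian changes at rate
\[
\partial_t\log p+\sum_{k\le M}y_k\A e_k=W-W'.
\]
A kick has unit Jacobian, and changes $-\frac12\sum_{k\le M}(y_k-\theta_k)^2$ at rate $-W$. Let $z$ be the integral of $W$ over the drifts minus its integral over the kicks. Let $z'$ be the integral of $W'$ over the drifts. All integrals use the signed lengths of the substeps. Since $S$ is injective, on any measurable set $G$ where it is defined we have
\begin{equation}\label{eq:push}
S_\#\big(1_G\,e^{z-z'}\rho_t\big)\le\rho_{t+h}.
\end{equation}

Adjoin $z$ to the state, with $\dot z=W$ during drifts and $\dot z=-W$ during kicks. On the unit ball around the initial $(x,y)$, for the norm $|x|+\|y\|_*$, both extended vector fields have $C^{q+1}$ norm at most $C\Lambda^3$. Take $G=\{C_0h\Lambda^3\le1\}$, with $C_0$ so large that all substeps exist and stay in this ball.

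The \emph{sum} of the two extended fields has $\dot z=0$. As the method has order $q$, the Taylor expansion of $z$ in the step size therefore vanishes through order $q$. Rescaling time by $C\Lambda^3$ to bound the remainder gives $|z|\le C(h\Lambda^3)^{q+1}$ on $G$. Also $|z'|\le C\Lambda^2h^{q+1}$ on $G$, and $\rho_t(G^c)\le Ch^{q+1}$ by Markov's inequality. Setting $\eta=1_G\min(1,e^{z-z'})$, we obtain from~\eqref{eq:push}
\begin{equation}\label{eq:step}
S_\#(\eta\rho_t)\le\rho_{t+h},\qquad\int(1-\eta)\,d\rho_t\le Ch^{q+1}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof: Part (ii)]
For the analysis only, use independent uniform variables to kill the sampler before each step with probability $1-\eta$. Let $E$ be the event that it is never killed. On $E$ every substep is well defined.

Work first under $\tP$. By~\eqref{eq:step} and induction, at each step of round $m$ the surviving part of the law of $(X_1,\dots,X_{m-1},x,y)$ is at most $\pi^{\otimes(m-1)}\otimes\rho_t$. So the probability of being killed at that step is at most $C(T/K_m)^{q+1}$. Hence
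\[
\tP(E^c)\le C\sum_mK_m^{-q}\le CK^{-q},\qquad\tP\big(E\cap\{(X_n)_{n\ge1}\in\cdot\,\}\big)\le\pi^{\otimes\infty}.
\]
By~\eqref{eq:tilt}, every event $B$ satisfies
\begin{equation}\label{eq:transfer}
\PP(B)\le e^{|\theta|^2/2}\,\tP(B)^{1/2}.
\end{equation}
Thus $\PP(E)\ge1-\delta$ for large $K$, and the law of the outputs under $\PP(\cdot\mid E)$ is absolutely continuous with respect to $\pi^{\otimes\infty}$. The proof of Theorem~\ref{thm:main}(ii) used only this absolute continuity. Apply it conditionally on $E$, and on $E^c$ draw the exact sequence independently.
\end{proof}

\begin{proof}[Proof: Part (iii)]
Let $h_j$ and $(x_j,t_j)$ be the signed lengths and the locations of the kicks in the first $n$ rounds. In place of~\eqref{eq:telescope} we have
\[
\langle\theta,y^{(n)}-y^{(0)}\rangle=-n\widehat F_n+\sum_jh_j(\log Z)'(t_j)-\sum_jh_jW'(x_j,t_j).
\]
The part of the middle sum belonging to round $m$ is the order $q$ method applied to $\dot t=1$, $\dot u=(\log Z)'(t)$. It equals $F+O(K_m^{-q})$, and these errors are summable.

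By the domination in the previous proof, $\tE[1_E|\langle\theta,y^{(n)}-y^{(0)}\rangle|]\le2|\theta|$. For the same reason, and since the substeps stay in unit balls,
\[
\tE\Big[1_E\sum_j|h_jW'(x_j,t_j)|\Big]\le C\sum_mK_m^{-q}.
\]
Therefore $\tE[1_E\,n|\widehat F_n-F|]\le C$ for all $n$. By Markov's inequality and~\eqref{eq:transfer}, the $\PP$-probability that $E$ fails or $n|\widehat F_n-F|>s$ is at most $e^{|\theta|^2/2}(CK^{-q}+C/s)^{1/2}$. This is below $\delta$ for large $K$ and $s$.
\end{proof}

\end{document}
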